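# Optimal Validation Summaries for Off-Policy Evaluation via Bellman Fingerprints

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised learning, one number per candidate, its held-out loss, suffices for model selection. In off-policy evaluation (OPE), Bellman tournaments instead compare candidates through their predictions on the entire validation sample. We ask how much must be recorded about a candidate that is evaluated on its own. For $K$ candidates, effective horizon $H$, and small target error $\epsilon$, the answer is $\Theta(H\log K\log(1/\epsilon))$ bits, or $\Theta(H\log K)$ numbers at the precision of a validation loss. This holds for $Q$-functions with on-policy transitions and for bounded occupancy ratios. For the upper bound, we introduce *Bellman fingerprints*, which encode the outcome of a match in the phase of an inner product. They are computed separately for each candidate, in polynomial time, and preserve oracle inequalities under misspecification. For the lower bound, we show that no shorter summaries suffice, however they are computed and combined, even under realizability and with any sample size. In particular, a list of $o(H)$ diagnostics is, in the worst case, barely better than a random choice. With on-policy rollouts of length $m\lesssim H$, the optimal length falls by a factor of order $m$.

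## 1 Introduction

### 1.1 Motivation

OPE estimates the value of a target policy from logged transitions, usually through a fitted $Q$-function or occupancy ratio. Choosing among such fits is harder than in supervised learning. There, each fit is evaluated once, without reference to its competitors, and only its validation loss is kept. Experiment logs, leaderboards, and tuning software rely on this convention.

In OPE, the obvious loss, squared temporal-difference (TD) error, is biased (Baird, 1995). Van der Laan, Syrgkanis, and Kallus (2026) avoid the bias with pairwise Bellman validation (PBV), which tests each candidate's Bellman residual against its differences from the other candidates. PBV has oracle guarantees and fits no auxiliary model. Like earlier tournaments, however, it gives up separate evaluation. Since the critic depends on the opponent, a candidate enters through its predictions at all $n$ validation transitions. These are $2n$ numbers, and the guarantee for error $\epsilon$ needs $n\gtrsim\epsilon^{-2}$.

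Between one number and $2n$ lie many possibilities, such as a list of diagnostics followed by a learned selection rule. We therefore ask: *how many numbers must be recorded about each candidate, in ignorance of the others, so that a good candidate can be selected afterward?*

### 1.2 Contributions

Write $H=1/(1-\gamma)$ for discount factor $\gamma$. We show that the optimal summary length is
$$
\Theta\big(H\,\log K\,\log(1/\epsilon)\big)\ \text{bits per candidate},
$$
with constants that are uniform over $\gamma$ bounded away from zero (Corollary 5.5). At $\gamma=0$, a rounded squared loss needs only $O(\log(1/\epsilon))$ bits for any $K$. Bellman validation thus costs a factor $H\log K$ more than supervised validation, and this factor does not grow with the accuracy or the sample size.

The upper bound comes from a sketch for the bilinear form that decides a match (Theorem 5.1). Its error scales with the squared *distance* between the inputs, regardless of their norms. This reduces the dependence on $1/\epsilon$ from quadratic to logarithmic. The resulting selectors satisfy oracle inequalities for $Q$-functions and occupancy ratios (Theorems 5.2 and 5.3).

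The lower bound allows arbitrary randomized summaries and an arbitrary selection rule that also sees the data (Theorem 5.4). It already holds on-policy, where the coercivity condition of PBV is automatic. We also determine how the optimal length decreases with rollout length (Corollary 5.6).

### 1.3 Related work

**Bellman tournaments.** BVFT (Xie and Jiang, 2021), LSTD-Tournament (Liu et al., 2025), and PBV evaluate candidates jointly. Liu et al. observe that $2n$ cached values per candidate suffice for such methods. We know of no shorter summary with comparable guarantees and no previous lower bound on summary length. Our match statistics and the comparison argument in Appendix B are adapted from PBV. The use of log ratios also builds on van der Laan and Kallus (2026).

**Criteria for a single candidate.** Kernel Bellman losses (Feng et al., 2019) and regression-based validation (Zitovsky et al., 2023) report one number, but depend on an adequate kernel or regression class. Sutton and Barto (2018, Section 11.6) show that one particular number, the Bellman error, is not learnable. For reversible chains, TD learning does minimize a loss (Ollivier, 2018). Elicitation complexity (Frongillo and Kash, 2021) and evaluability (Talwar, 2026) ask related questions about score functions. Our summaries need not be averages of scores, and selection need not minimize them.

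**Sketching and communication.** Our construction combines known tools: wave-packet overlaps (Folland, 1989), recursive tensor sketches (Pagh, 2013; Ahle et al., 2020), randomized rounding (Alon and Klartag, 2017), and phase estimation at doubling scales (Kitaev, 1995). It is related to coherent-state fingerprinting (Arrazola and Lütkenhaus, 2014) and to the Hilbert embedding of the Heisenberg group by Lee and Naor (2006). The lower bound hides latent labels in a large state space, as do Foster et al. (2022) and Jia et al. (2024). It draws on the cost of detecting weak correlations (Hadar et al., 2019) and on comparison with erasure channels (Polyanskiy and Wu, 2017). Bounds with a similar three-factor form are known for norm sketches (Jayram and Woodruff, 2013).

## 2 OPE setup

### 2.1 MDP and validation data

Write $X=(S,A)$ for a state–action pair, $\pi$ for the target policy, and $P_\pi$ for its state–action transition operator. Let $(\pi f)(s)$ be the average of $f(s,\cdot)$ under $\pi$. The function $Q^\pi$ is the fixed point of $\mathcal B_\pi Q=\mathbb E[R\mid X]+\gamma P_\pi Q$.

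The validation sample consists of $n$ independent transitions $(X_t,R_t,S_t')$ with $X_t\sim\nu$. Candidates are fixed independently of it. We write $\mathbb P_n$ for the sample average and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm.

For an initial law $d_0$, the discounted occupancy solves $d_\pi=(1-\gamma)d_0+\gamma d_\pi P_\pi$, and $w^\pi=\mathrm d d_\pi/\mathrm d\nu$. For ratio selection, the sample also contains $n$ independent draws from $d_0$, with average $\mathbb P_n^0$.

### 2.2 Summary selectors

A *$B$-bit summary selector* has an encoder and a referee. The encoder receives the sample, shared and private randomness, and one candidate with its index. It returns $B$ bits. The referee receives the $K$ summaries, the sample, and the shared randomness, and returns an index.

Both know $\gamma$, $\pi$, and the state and action spaces, but not the underlying distributions. Neither has a computational limit, and the encoder may evaluate its candidate anywhere.

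We consider two realizable classes of finite MDPs.

- $\mathcal I_Q$: $\nu P_\pi=\nu$ and $|R|\le1$. The $K$ candidates are bounded by $H$ in absolute value, and one equals $Q^\pi$.
- $\mathcal I_w$: $\nu$ is arbitrary. The $K$ candidates take values in $[1/2,2]$, and one equals $w^\pi$.

The *success probability* of a selector is the infimum, over the class, of the probability that its choice is within $\epsilon$ of the target in $L^2(\nu)$.

## 3 Motivation and key ideas for Bellman fingerprints

### 3.1 Existing validation criteria

Let $h_{ij}=Q_i-Q_j$ and $e_i=Q_i(X)-R-\gamma(\pi Q_i)(S')$. Consider the match statistic
$$
\widehat M_{ij}=\mathbb P_n[h_{ij}e_i]-\tfrac12\mathbb P_n[h_{ij}(e_i-e_j)]=\tfrac12\mathbb P_n[h_{ij}(e_i+e_j)].\tag{1}
$$
This is the PBV score with penalty coefficient $1/2$ and without absolute values. If $Q_j=Q^\pi$, its mean is $\mathcal E(h_{ij})/2$, where $\mathcal E(h)=\langle h,(I-\gamma P_\pi)h\rangle_\nu$.

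One could randomly project the vectors of predictions and residuals to $d$ dimensions. The error in (1) would then be of order $\|h_{ij}\|\,\|e_i+e_j\|/\sqrt d$. TD residuals remain noisy even for the true $Q$-function. For candidates at distance $\epsilon$, the error is therefore of order $\epsilon/\sqrt d$ against a signal of order $\epsilon^2$. This approach still needs $d\gtrsim\epsilon^{-2}$.

### 3.2 Key ideas behind fingerprints

The first observation is that an error quadratic in the distance between candidates is affordable. On-policy, Jensen's inequality gives $\mathbb E[(\pi h)(S')^2]\le\|h\|_\nu^2$. Cauchy–Schwarz and expansion of the square then give
$$
(1-\gamma)\|h_{ij}\|_\nu^2\le\mathcal E(h_{ij}),\qquad \mathbb E(e_i-e_j)^2\le2\mathcal E(h_{ij}).\tag{2}
$$
After balancing the two terms, the squared distance between candidates is $O(\sqrt H)$ times the signal. Relative precision $H^{-1/2}$ therefore suffices.

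The second observation is that (1) is a phase. Represent a prediction $x$ and a residual $y$ by a wave packet with position $x$ and frequency $y$. The overlap of two packets equals $\exp\{\mathrm i(x-x')(y+y')/2\}$ times a real factor depending only on $(x-x',y-y')$. Taking tensor products over transitions adds the phases and produces (1). Noise common to the two residuals does not reduce the overlap.

The third observation is that this tensor product, although exponentially large, can be sketched one factor at a time. About $H\log K$ random features determine its phase to the required precision. Since the distance to a future opponent is unknown, we repeat this at about $\log(1/\epsilon)$ scales.

## 4 Bellman fingerprint algorithms

### 4.1 Encoding and decoding

A *record* is a triple $\zeta=(x,y,o)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. For two records, define
$$
\mathsf M=\tfrac12\langle x-x',y+y'\rangle+o-o',\qquad
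\mathsf D=\|x-x'\|^2+\|y-y'\|^2,\qquad s=\mathsf D+|\mathsf M|.
$$

A *feature* at scale $\lambda>0$ uses the following independent shared variables: offsets $\theta_t$ uniform on $[0,1]$, a uniform sign vector $\sigma\in\{\pm1\}^n$, and matrices $A_{t,k}$ for $t\le n$ and $k\in\mathbb Z$. Each matrix applies a uniform cyclic shift to $\mathbb C^n$ and then independent uniform signs. With $\phi(u)=\cos(\pi u/2)\mathbf 1\{|u|\le1\}$ and $v_0=(1,0,\ldots,0)$, set
$$
\begin{aligned}
\psi_t(u)&=\phi(u-\sqrt\lambda x_t)\exp\{-\mathrm i\sqrt\lambda y_t(u-\sqrt\lambda x_t)\},\\
v_t&=\sum_{k\in\mathbb Z}\psi_t(k+\theta_t)A_{t,k}v_{t-1},\qquad
G_\lambda(\zeta)=e^{\mathrm i\lambda o}\,\sigma^\top v_n .
\end{aligned}\tag{3}
$$
Each sum has at most two nonzero terms, so a feature costs $O(n^2)$ arithmetic operations.

A *block* consists of $d$ independent features divided by $\sqrt d$. We project it onto the ball of radius 2. Using private randomness, we then round each real coordinate, independently and without bias, to an adjacent multiple of $1/(20\sqrt{2d})$.

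**Algorithm 1 (Bellman fingerprint).** The parameters are $\eta,\delta\in(0,1)$ and $0<s_{\min}\le s_{\max}$. For a large universal $C$, take $d=\lceil C\eta^{-2}\rceil$ and the least odd $N\ge C\log(2/\delta)$. Let $\lambda_j=2^j/(16s_{\max})$ for $0\le j\le J=\lceil\log_2(16s_{\max}/s_{\min})\rceil$.

1. *Encode.* At each scale, store $N$ locating blocks and $N$ reading blocks, all independent.
2. *Locate.* Given two fingerprints, let $\hat\jmath$ be the first $j\ge1$ at which the median distance between corresponding locating blocks exceeds $1/4$. If there is none, set $\hat\jmath=J+1$.
3. *Read.* At scale $\lambda_{\hat\jmath-1}$, take the median principal argument of the inner products of corresponding reading blocks. Divide by $\lambda_{\hat\jmath-1}$ and return the result as $\widetilde{\mathsf M}$.

### 4.2 Fingerprint tournaments

For a $Q$-function candidate and a balancing parameter $\tau>0$, use the record
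$$
x_t=\sqrt{\tau/n}\;Q_i(X_t),\qquad y_t=e_{i,t}/\sqrt{\tau n},\qquad o=0 .
$$
Then $\mathsf M=\widehat M_{ij}$. For a ratio candidate, use
$$
x_t=\frac{\log w_i(X_t)-\gamma(\pi\log w_i)(S_t')}{\sqrt{\tau n}},\qquad y_t=\sqrt{\tau/n}\;w_i(X_t),\qquad o=-(1-\gamma)\mathbb P_n^0\log w_i .
$$
In both cases, decode $\widetilde M_{ij}$ for $i<j$, extend it antisymmetrically, and select
$$
\hat\imath\in\arg\min_i\max_j\widetilde M_{ij}.\tag{4}
$$

## 5 Finite-sample guarantees

### 5.1 Upper bounds

**Theorem 5.1 (Decoding guarantee).** *A fingerprint occupies $O(\eta^{-2}\log(2/\delta)\log(2s_{\max}/s_{\min}))$ bits. For any two fixed records with $s\le s_{\max}$, with probability at least $1-\delta$,*
$$
|\widetilde{\mathsf M}-\mathsf M|\le\eta\,(\mathsf D+|\mathsf M|+s_{\min}).
$$

For $Q$-function selection, let $k$ minimize $\|Q_i-Q^\pi\|_\nu$. We impose two conditions.

**(A1)** *Boundedness.* $|R|\le V$ and $|Q_i|\le V$ for all $i$.

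**(A2)** *Energy bounds along comparisons with $k$.* For known $0<\kappa\le1\le L$ and all $i$,
$$
\kappa\|h_{ik}\|_\nu^2\le\mathcal E(h_{ik}),\qquad \mathbb E(e_i-e_k)^2\le L\,\mathcal E(h_{ik}).
$$

The first inequality is the coercivity condition of PBV with a positive sign. The second then holds with $L=(1+\gamma\sqrt{C_\nu})^2/\kappa$ whenever $\nu P_\pi\le C_\nu\nu$. On-policy, (2) gives $\kappa=1/H$ and $L=2$.

**Theorem 5.2 ($Q$-function oracle guarantee).** *Suppose (A1) and (A2) hold, and let $0<\epsilon\le V$. With fingerprints of*
$$
O\Big(\frac L\kappa\,\log\frac{2K}\delta\,\log\frac{2VL}{\kappa\epsilon}\Big)
$$
*bits, the selector (4) satisfies, with probability at least $1-\delta$,*
$$
\|Q_{\hat\imath}-Q^\pi\|_\nu\le\|Q_k-Q^\pi\|_\nu+\frac6\kappa\|Q_k-\mathcal B_\pi Q_k\|_\nu+\frac{CV}\kappa\sqrt{\frac{\log(2K/\delta)}n}+\epsilon ,
$$
*where $C$ is universal. If $\nu P_\pi=\nu$ and $(\kappa,L)=(1/H,2)$, the first two terms may be replaced by $(1+9\sqrt H)\min_i\|Q_i-Q^\pi\|_\nu$.*

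Up to constants and the resolution $\epsilon$, these are the bounds that PBV obtains from the full prediction vectors.

**Theorem 5.3 (Occupancy-ratio oracle guarantee).** *Suppose $w^\pi$ and all candidates take values in $[1/\bar w,\bar w]$, and let $0<\epsilon\le1$. There is a constant $C$, depending only on $\bar w$, such that fingerprints of $CH\log(2K/\delta)\log(2H/\epsilon)$ bits give, with probability at least $1-\delta$,*
$$
\|w_{\hat\imath}-w^\pi\|_\nu\le C\sqrt H\Big\{\min_i\|w_i-w^\pi\|_\nu+\sqrt{\frac{\log(2K/\delta)}n}\Big\}+\epsilon .
$$

### 5.2 Lower bound and optimal length

Fix any $\gamma_0\in(0,1)$. In this subsection, $c,C>0$ depend only on $\gamma_0$, and $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

**Theorem 5.4 (Lower bound for all summary selectors).** *Let $\gamma\ge\gamma_0$, $K\ge2$, and $\epsilon\le c/H^2$. For every $n$, the success probability $p$ of any $B$-bit summary selector, on either $\mathcal I_Q$ or $\mathcal I_w$, satisfies $p\le1/K$ or*
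$$
\mathrm{kl}(p\,\|\,1/K)\le\frac{CB}{H\log(1/\epsilon)} .
$$

By Pinsker's inequality, a list of $\ell$ diagnostics with $\log(1/\epsilon)$ bits each has success probability at most $1/K+C\sqrt{\ell/H}$. In the hard $Q$-function instances, the triple $(Q_i(X),R,(\pi Q_i)(S'))$ has the same law for every candidate. The truth is identifiable only through its dependence on the other candidates.

**Corollary 5.5 (Optimal summary length).** *Under the conditions of Theorem 5.4, suppose $n\ge CH^4\epsilon^{-2}\log K$. On either class, the least $B$ that permits success probability $3/4$ satisfies*
$$
cH\log K\log(1/\epsilon)\le B\le CH\log K\log(1/\epsilon).
$$

**Corollary 5.6 (Rollouts).** *Suppose instead that the sample consists of $n$ independent $m$-step rollouts of $\pi$ started from $\nu$, with $\gamma^m\ge\gamma_0$. For the same ranges of $\epsilon$ and $n$, the optimal length on $\mathcal I_Q$ is of order $\log K\log(1/\epsilon)/(1-\gamma^m)$.*

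## 6 Discussion

Bellman validation can be carried out one candidate at a time, provided about $H\log K$ numbers replace the single validation loss. The factor $H$ reflects the precision needed to decide a match. The factor $\log K$ reflects the number of possible opponents.

These results concern information. Our constants are large, and computing fingerprints is slower than running PBV on a library of ordinary size. The lower bound uses state spaces so large that states rarely repeat, and structured problems such as reversible chains admit shorter summaries. We have not determined the optimal dependence on $\gamma$ as $\gamma\to0$, or whether optimal summaries can be computed in time nearly linear in $n$.

## Appendix A. Proofs for Bellman fingerprints

### A.1 Feature moments

Complex inner products are linear in their first argument. Primes refer to the second record.

**Lemma S1 (Feature moments).** *For every record, $\mathbb E|G_\lambda|^2=1$ and $\mathbb E|G_\lambda|^4\le9$. For two records,*
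$$
\Gamma_\lambda:=\mathbb E[G_\lambda\overline{G'_\lambda}]=\Omega_\lambda e^{\mathrm i\lambda\mathsf M},
$$
*where $\Omega_\lambda\in[-1,1]$ and $1-\Omega_\lambda\le2\lambda\mathsf D$. In particular, $|1-\Gamma_\lambda|\le2\lambda s$.*

*Proof.* The matrices $A_{t,k}$ are independent, orthogonal, and centered. Conditional on steps before $t$, the expectation of $\langle v_t,v_t'\rangle$ is therefore
$$
\langle v_{t-1},v_{t-1}'\rangle\;\mathbb E\sum_k\psi_t(k+\theta_t)\overline{\psi_t'(k+\theta_t)}
=\langle v_{t-1},v_{t-1}'\rangle\int\psi_t\overline{\psi_t'} .
$$
Put $a=\sqrt\lambda(x_t-x_t')$ and $\omega=\sqrt\lambda(y_t-y_t')$. Centering the integral at $\sqrt\lambda(x_t+x_t')/2$ gives
$$
\int\psi_t\overline{\psi_t'}=e^{\mathrm i\lambda(x_t-x_t')(y_t+y_t')/2}\,I_t,\qquad
I_t=\int\phi(u-\tfrac a2)\phi(u+\tfrac a2)\cos(\omega u)\,\mathrm du .
$$
The sine term vanishes because the product of windows is even. Since $\|\phi\|_2=1$, we have $|I_t|\le1$. The product is nonnegative and supported in $[-1,1]$, and the derivative of $\phi$ has squared norm $\pi^2/4$. Hence
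$$
1-I_t\le\tfrac12\|\phi(\cdot+a)-\phi\|_2^2+\tfrac12\omega^2\le2(a^2+\omega^2).
$$
Averaging over $\sigma$ proves the formula with $\Omega_\lambda=\prod_tI_t$, and $1-\prod_tI_t\le\sum_t(1-I_t)\le2\lambda\mathsf D$. Taking equal records gives the second moment.

For the fourth moment, condition on $\theta_t$ and $v=v_{t-1}$. Then $v_t=z_0A_0v+z_1A_1v$ for two independent matrices, with $|z_0|^2+|z_1|^2=1$. Thus
$$
\|v_t\|^2=\|v\|^2+2\operatorname{Re}\big(z_0\bar z_1\langle A_0v,A_1v\rangle\big).
$$
The last term is centered. Averaging over signs and then shifts gives $\mathbb E|\langle A_0v,A_1v\rangle|^2=\|v\|^4/n$. Since $2|z_0z_1|\le1$, we obtain $\mathbb E\|v_n\|^4\le(1+1/n)^n\le3$. Finally, $\mathbb E_\sigma|\sigma^\top v_n|^4\le3\|v_n\|^4$. ∎

### A.2 Proof of Theorem 5.1

*Length.* Rounding moves a block by at most $1/20$. The grid cubes centered at its possible values are disjoint and lie in the ball of radius 3 in $\mathbb R^{2d}$. Comparing volumes bounds their number by $(7200\pi d)^d/d!=e^{O(d)}$. There are $2N(J+1)$ blocks, which gives the stated length.

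*Scales at which the phase does not wrap.* Write $\Gamma_j=\Gamma_{\lambda_j}$. Let $j^\star$ be the first index with $\operatorname{Re}\Gamma_j<7/8$, or $J+1$ if there is none. Lemma S1 gives $j^\star\ge1$, and $|\lambda_0\mathsf M|\le1/16$.

For $j<j^\star$, we have $|\cos(\lambda_j\mathsf M)|\ge7/8>\cos(\pi/6)$. If $|\lambda_{j-1}\mathsf M|\le\pi/6$, then $|\lambda_j\mathsf M|\le\pi/3$, and the cosine bound improves this to $\pi/6$. By induction, $\Omega_{\lambda_j}>0$ and
$$
\arg\Gamma_j=\lambda_j\mathsf M\qquad(j<j^\star).\tag{S1}
$$

*Locating.* If $N$ independent trials each fail with probability at most $p$, a majority fail with probability at most $(4p)^{N/2}$. Let $F,F'$ be corresponding blocks before projection and rounding. Then $\mathbb E\|F-F'\|^2=2(1-\operatorname{Re}\Gamma_j)$.

If $j^\star\le J$, this mean exceeds $1/4$ at $j^\star$. By Lemma S1 and Chebyshev's inequality, with probability $1-O(1/d)\ge15/16$, both blocks have norm at most 2 and $\|F-F'\|\ge3/8$. The rounded distance then exceeds $1/4$. Thus $\hat\jmath\le j^\star$ except with probability $2^{-N}$.

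At any scale, projection does not increase distances. A rounded distance above $1/4$ therefore requires $\|F-F'\|>3/20$. By Markov's inequality, this has probability at most $200\lambda_js$. The probability of stopping at a scale with $\lambda_js\le1/3200$ is at most
$$
\sum_{j:\,\lambda_js\le1/3200}(800\lambda_js)^{N/2}\le2\cdot2^{-N}.
$$
Outside these events, (S1) applies at $\hat\jmath-1$, and $1/\lambda_{\hat\jmath-1}\le\max(6400s,s_{\min})$.

*Reading.* Condition on $\hat\jmath$, which is independent of the reading blocks. The inner product $\langle F,F'\rangle$ has mean $\Gamma_{\hat\jmath-1}$ and variance at most $9/d$. Projection changes a block with probability $O(1/d)$. The rounding errors have independent centered coordinates of variance $O(1/d)$, so they add variance $O(1/d)$ to the inner product.

Each rounded inner product is thus within $O(d^{-1/2})$ of $\Gamma_{\hat\jmath-1}$ with probability at least $15/16$. Since $\operatorname{Re}\Gamma_{\hat\jmath-1}\ge7/8$, the arguments also differ by $O(d^{-1/2})$. Taking the median gives $|\widetilde{\mathsf M}-\mathsf M|=O(d^{-1/2})(s+s_{\min})$, with total failure probability at most $4\cdot2^{-N}$. The choices of $d$ and $N$ complete the proof. ∎

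## Appendix B. Proofs of the oracle inequalities

Write $r_n=\sqrt{\log(2K/\delta)/n}$. We run Algorithm 1 with failure probability $\delta/(2K)$. Conditional on the data, all matches involving $k$ then satisfy Theorem 5.1 with probability at least $1-\delta/2$. We also use that $\mathsf M\ge u-u'$, with $u,u'\ge0$, implies $\mathsf M-\eta|\mathsf M|\ge(1-\eta)u-(1+\eta)u'$.

**Lemma S2 (Tournament comparison).** *Suppose $\widetilde M_{ik}\ge az_i^2-bz_i-v$ for all $i$, where $a>0$ and $b,v,z_i\ge0$. Then*
$$
z_{\hat\imath}\le\frac{(1+\sqrt2)b}{2a}+\sqrt{2v/a}.
$$

*Proof.* Antisymmetry gives $\max_j\widetilde M_{kj}\le b^2/(4a)+v$. By (4), this also bounds $\widetilde M_{\hat\imath k}$. Solve the resulting quadratic inequality. ∎

### B.1 Proof of Theorem 5.2

Take
$$
\tau=\sqrt{\kappa L},\qquad\eta=\tfrac1{20}\sqrt{\kappa/L},\qquad s_{\min}=\kappa\epsilon^2,\qquad s_{\max}=26V^2\sqrt{L/\kappa}.
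$$
By (A1), $s\le4V^2\tau+16V^2/\tau+6V^2\le s_{\max}$.

Let $z_i^2=\mathcal E(h_{ik})$ and $\mu_k=Q_k-\mathcal B_\pi Q_k$. Then
$$
\mathbb E\widehat M_{ik}=\tfrac12z_i^2+\langle h_{ik},\mu_k\rangle_\nu\ge\tfrac12z_i^2-b_0z_i,\qquad b_0=\|\mu_k\|_\nu/\sqrt\kappa .
$$
Bernstein's inequality, (A2), and a union bound give, with probability at least $1-\delta/2$, for all $i$,
$$
\begin{aligned}
|\widehat M_{ik}-\mathbb E\widehat M_{ik}|&\le C\big(Vr_nz_i/\sqrt\kappa+V^2r_n^2\big),\\
\eta\mathsf D=\tfrac1{20}\mathbb P_n\big[\kappa h_{ik}^2+L^{-1}(e_i-e_k)^2\big]&\le\tfrac15z_i^2+CV^2r_n^2 .
\end{aligned}
$$
The second line bounds a nonnegative average by twice its mean plus the Bernstein remainder. Theorem 5.1 now yields
$$
\widetilde M_{ik}\ge\tfrac14z_i^2-\big(\tfrac{21}{20}b_0+CVr_n/\sqrt\kappa\big)z_i-CV^2r_n^2-\kappa\epsilon^2/20 .
$$
By Lemma S2, $z_{\hat\imath}\le6b_0+CVr_n/\sqrt\kappa+\sqrt\kappa\,\epsilon$. The first claim follows from $\|h_{\hat\imath k}\|_\nu\le z_{\hat\imath}/\sqrt\kappa$ and the triangle inequality.

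If $\nu P_\pi=\nu$, the adjoint $P_\pi^*$ is a contraction. Expanding the square gives $\|(I-\gamma P_\pi^*)h\|_\nu^2\le2\mathcal E(h)$. Since $\mu_k=(I-\gamma P_\pi)(Q_k-Q^\pi)$, we may instead take $b_0=\sqrt2\|Q_k-Q^\pi\|_\nu$. This proves the second claim. ∎

### B.2 Proof of Theorem 5.3

Constants here depend only on $\bar w$. Take $\tau=H^{-1/2}$, $\eta=c_1\tau$, $s_{\min}=\epsilon^2/H$, and $s_{\max}=C\sqrt H$, with $c_1$ small. Let $k$ be a best candidate, with error $\epsilon_\star$. For a fixed $i$, put
$$
\ell=\log(w_i/w_k),\qquad\ell^+=(\pi\ell)(S'),\qquad g=\ell(X)-\gamma\ell^+,\qquad z_i^2=\mathbb E_\nu g^2+(1-\gamma)\|\ell\|_\nu^2 .
$$
The occupancy identity gives $\mathbb E_\nu[w^\pi g]=(1-\gamma)\mathbb E_{d_0}\ell$. Hence
$$
\mathbb E\mathsf M=\mathbb E_\nu\big[\big(\tfrac{w_i+w_k}2-w^\pi\big)g\big]
=\tfrac12\mathbb E_{d_\pi}[(e^\ell-1)g]+\tfrac12\mathbb E_\nu[(w_k-w^\pi)(e^\ell+1)g].
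$$
The last term is at least $-C\epsilon_\star z_i$.

Let $\Phi(u)=e^u-1-u$. On $|u|\le2\log\bar w$, we have $\Phi''\ge2c_0:=\bar w^{-2}$. Strong convexity gives
$$
(e^\ell-1)g\ge\Phi(\ell)-\Phi(\gamma\ell^+)+c_0g^2,\qquad
\Phi(\gamma\ell^+)\le\gamma\Phi(\ell^+)-c_0\gamma(1-\gamma)(\ell^+)^2 .
$$
Jensen's inequality, $\Phi\ge0$, and $\gamma d_\pi P_\pi\le d_\pi$ imply $\gamma\mathbb E_{d_\pi}\Phi(\ell^+)\le\mathbb E_{d_\pi}\Phi(\ell)$. Also, $(1-\gamma)\ell^2\le2g^2+2\gamma(1-\gamma)(\ell^+)^2$. Since $d_\pi\ge\nu/\bar w$, these bounds give $\mathbb E\mathsf M\ge cz_i^2-C\epsilon_\star z_i$.

The summands of $\mathsf M$ are bounded and have second moments at most $Cz_i^2$. For the initial draws, this uses $(1-\gamma)d_0\le\bar w\nu$. With probability at least $1-\delta/2$, Bernstein's inequality therefore gives, for all $i$,
$$
|\mathsf M-\mathbb E\mathsf M|\le C(z_ir_n+r_n^2),\qquad\eta\mathsf D\le Cc_1(z_i^2+r_n^2).
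$$
For small $c_1$, Theorem 5.1 yields
$$
\widetilde M_{ik}\ge\tfrac c2z_i^2-C(\epsilon_\star+r_n)z_i-Cr_n^2-c_1\epsilon^2/H .
$$
Apply Lemma S2 and $\|w_i-w_k\|_\nu\le\bar w\sqrt H z_i$, decreasing $c_1$ so that the coefficient of $\epsilon$ is at most one. ∎

## Appendix C. Proofs of the lower bound and corollaries

### C.1 An information bound

Consider finitely many independent *cells* $t$. Each has two possible laws, $P_t$ and $P_t'$, for a finite-valued pair $(Y_t,Z_t)$. The two laws have the same marginals. Let $\Pi_t$ be the product of these marginals, and let $k_t,k_t'$ be the densities of $P_t,P_t'$ with respect to $\Pi_t$.

Declare each cell *active* independently with probability $\alpha$. Let $O$ record the active set, $Y_t$ on active cells, and $Z_t$ on inactive cells. Let $U$ be a $B$-bit randomized function of $Z=(Z_t)$. Write $\mathrm{KL}(\alpha)$ for the relative entropy of the law of $(U,O)$ under $\bigotimes P_t'$ with respect to its law under $\bigotimes P_t$.

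**Lemma S3 (Information at a random scale).** *Let $\log(1/\alpha)$ be uniform on $[0,T]$.*

1. *If $k_t\ge1/4$ and $|k_t'-k_t|\le\Delta\le1/8$ for all $t$, then $\mathbb E\,\mathrm{KL}(\alpha)\le64\Delta^2B/T$.*
2. *If $k_t,k_t'\ge2\beta>0$ for all $t$, then $\mathbb E\,\mathrm{KL}(\alpha)\le4\beta^{-1}\log(1/\beta)\,B/T$.*

*Proof.* Let $\mathcal A_u$ contain each cell independently with probability $u$. Let $\varphi(u)\in[0,B]$ be the conditional entropy of $U$ given $\mathcal A_u$ and the coordinates of $Z$ outside $\mathcal A_u$. It is the same under both laws. A shift of the integration variable gives, for $u,\theta\in(0,1]$,
$$
\mathbb E[\varphi(u\alpha)-\varphi(\theta u\alpha)]\le B\log(1/\theta)/T.\tag{S2}
$$

*Part 1.* Write
$$
P_t=\tfrac34P_t''+\tfrac14\Pi_t,\qquad P_t'=\tfrac34P_t''+\tfrac14\Pi_t',
$$
where $\Pi_t'$ has density $1+4(k_t'-k_t)$. All these laws have the same marginals. Let $\mathcal A$ be the set of active cells drawn from the second component. It is distributed as $\mathcal A_{\alpha/4}$ and is independent of $Z$.

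Reveal $\mathcal A$ and $Z_{\mathcal A^c}$ in addition to $O$, which can only increase the divergence. These variables have the same joint law in both models. In the unprimed model, $U$ is independent of $O$ given $(\mathcal A,Z_{\mathcal A^c})$. Therefore, with mutual information computed in the primed model,
$$
\mathrm{KL}(\alpha)\le\mathsf I(U;Y_{\mathcal A}\mid\mathcal A,Z_{\mathcal A^c}).
$$

Consider the channel from $Z_t$ to $Y_t$ under $\Pi_t'$. Replacing its input law $\mu$ by $\mu'$ changes the relative output density by at most $4\Delta\|\mu'-\mu\|_1$. The chi-square bound and Pinsker's inequality show that the output divergence is at most $\theta_0=32\Delta^2$ times the input divergence. Consequently, for any observations $O'$ of the other cells,
$$
\mathsf I(U;Y_t\mid O')\le\theta_0\,\mathsf I(U;Z_t\mid O').
$$
The right side is the information gained by seeing $Z_t$ with probability $\theta_0$. Replace the variables $Y_t$ by such observations, one at a time. This gives
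$$
\mathrm{KL}(\alpha)\le\varphi(\alpha/4)-\varphi((1-\theta_0)\alpha/4).
$$
Now use (S2) and $-\log(1-\theta_0)\le2\theta_0$.

*Part 2.* We use Corollary 1.11 of Mossel, Oleszkiewicz, and Sen (2013). On a finite product probability space, let $\mathcal N=\bigotimes_t\{(1-\beta)I+\beta\mathbb E_t\}$. If $p'<p<1$ and $(1-\beta)(1-p')\le1-p$, then $\|\mathcal Nf\|_{p'}\ge\|f\|_p$ for every positive $f$. We take $p=-p'=\beta/2$ and extend to $f\ge0$ by continuity.

Split the component $\beta\Pi_t$ off both laws, and reveal which active cells use it. Their $Y_t$ are independent noise. Let $\mathcal A$ be the set of remaining active cells. Condition on these sets, on $U$, and on the inactive coordinates of $Z$. These variables have the same joint law in both models.

Let $g$ be the conditional density of $Z_{\mathcal A}$ relative to its product law, and let $\operatorname{Ent}g=\int g\log g$. Then $\mathbb E\operatorname{Ent}g=\varphi(\alpha)-\varphi(\beta\alpha)$. Let $h'$ and $h$ be the conditional densities of $Y_{\mathcal A}$ in the primed and unprimed models. The remaining unprimed cell laws still dominate $\beta\Pi_t$. Thus $h=\mathcal Nf$, where $f$ is the image of $g$ under a channel carrying the reference law of $Z_{\mathcal A}$ to that of $Y_{\mathcal A}$.

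Data processing bounds both $\operatorname{Ent}f$ and $\operatorname{Ent}h'$ by $\operatorname{Ent}g$. The entropy variational inequality, the cited result, and Jensen's inequality give, in that order,
$$
-\int h'\log h\le\frac{\operatorname{Ent}h'}p-\log\|h\|_{-p}
\le\frac{\operatorname{Ent}h'}p-\log\|f\|_p
\le\frac{\operatorname{Ent}h'}p+\frac{1-p}p\operatorname{Ent}f .
$$
Hence $\int h'\log(h'/h)\le(4/\beta)\operatorname{Ent}g$. Take expectations and apply (S2). ∎

### C.2 The hard instances

Set $\bar\gamma=\gamma/(2-\gamma)$ for $Q$-functions and $\bar\gamma=\gamma$ for ratios. We choose a cyclic group $\Theta$ of $q\ge4$ equally spaced angles, a step $\upsilon\in\Theta$, and positive laws $\chi,\chi'$ on $\Theta$, with $\chi$ even. Put
$$
a=1-\bar\gamma e^{-\mathrm i\upsilon},\qquad
\rho=\mathbb E_\chi[e^{\mathrm i\xi}]\,\mathbb E_{\chi'}[e^{-\mathrm i\xi}],\qquad
f(\vartheta)=\frac{\operatorname{Re}(ae^{\mathrm i\vartheta})}{2|a|}.
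$$
The choices will satisfy
$$
\operatorname{Re}(a\bar\rho)=\operatorname{Re}a.\tag{S3}
$$

*Long horizons.* If $H$ exceeds a large universal constant, take $q=\lceil2\pi/\sqrt{1-\bar\gamma}\rceil$ and $\upsilon=2\pi/q$. Then $\operatorname{Re}a=O(1/H)$ and $\operatorname{Im}a\asymp H^{-1/2}$. Set
$$
r=\frac{15\operatorname{Re}a}{2\operatorname{Im}a}=O(H^{-1/2}),\qquad
q\chi(\xi)=1+\tfrac12\cos\xi,\qquad q\chi'(\xi)=1+\tfrac12\cos\xi-r\sin\xi .
$$
Here $\rho=1/16+\mathrm ir/8$, so (S3) holds.

*Bounded horizons.* Otherwise take $q=4\lceil\pi/(2\bar\gamma)\rceil$ and $\upsilon=\pi/2$, so that $a=1+\mathrm i\bar\gamma$. Let $\omega=2\pi/q\in[\bar\gamma/2,\bar\gamma]$. Taylor bounds give $\cos\omega+\bar\gamma\sin\omega\ge1+\bar\gamma^2/6$. Define $\beta_0\in(0,1)$ by
$$
(1-\beta_0)^2(\cos\omega+\bar\gamma\sin\omega)=1 .
$$
Then $\beta_0$ is bounded below in terms of $\gamma_0$. Let $\chi$ and $\chi'$ be uniform with probability $\beta_0$, and otherwise equal to $0$ and $-\omega$, respectively. Here $\rho=(1-\beta_0)^2e^{\mathrm i\omega}$, so (S3) again holds.

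*Labels.* Draw the true index $i^\star$ uniformly from $\{1,\ldots,K\}$. Independently, draw $\log(1/\alpha)$ uniformly from $[0,\log(1/\epsilon)]$. Define a law $\mathsf p$ on labels $(\vartheta_1,\ldots,\vartheta_K)\in\Theta^K$ as follows. Draw a uniform *hub* $\vartheta_0\in\Theta$. With probability $1-\alpha$, the label is inactive and every $\vartheta_i$ equals $\vartheta_0$. Otherwise it is active and $\vartheta_i=\vartheta_0+\xi_i$, with independent $\xi_{i^\star}\sim\chi'$ and $\xi_i\sim\chi$ for $i\ne i^\star$. This law is positive and invariant under a common rotation of the angles.

*States.* Use one action and $\mathsf S$ states. Label the states independently from $\mathsf p$, conditional on every label occurring. Let $\nu$ draw a label from $\mathsf p$ and then a uniform state with that label. Each transition below updates the label and then draws a uniform state with the new label. Rotation invariance gives $\nu P_\pi=\nu$.

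*$Q$-functions.* With probability $1/2$, subtract $\upsilon$ from all angles and give reward zero. Otherwise, keep the label and give a reward in $\{\pm1\}$ with mean $f(\vartheta_{i^\star})$. Set
$$
Q_i=b\cos\vartheta_i,\qquad b=\frac1{2(2-\gamma)|a|}\in[1/8,H].
$$
We have $(I-\gamma P_\pi)\cos\vartheta_{i^\star}=(1-\gamma/2)\operatorname{Re}(ae^{\mathrm i\vartheta_{i^\star}})$, and the mean reward is $f(\vartheta_{i^\star})/2$. Hence $Q_{i^\star}=Q^\pi$.

*Ratios.* Add $\upsilon$ to all angles at every step, give zero reward, and let $d_0=(1+f(\vartheta_{i^\star}))\nu$. Set
$$
w_i=1+b\cos\vartheta_i,\qquad b=\frac{1-\gamma}{2|a|}\in[1/(4H),1/2].
$$
The adjoint $P_\pi^*$ subtracts $\upsilon$ from the argument of a function of the label. Thus $(I-\gamma P_\pi^*)w_{i^\star}=(1-\gamma)(1+f(\vartheta_{i^\star}))$, and $w_{i^\star}=w^\pi$.

In both constructions, every false candidate has squared error $b^2\alpha(1-\operatorname{Re}\rho)\ge c'\epsilon/H^2$, where $c'>0$ depends only on $\gamma_0$. This exceeds $\epsilon^2$ when $c<c'$ in Theorem 5.4. Success therefore requires selecting $i^\star$.

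### C.3 Proof of Theorem 5.4

*Decoupling the state names.* The sample visits a fixed number $n'$ of states. It can be generated by drawing its labels $l_1,\ldots,l_{n'}$ and rewards first, and then choosing states with those labels.

Compare this with a *planted* experiment. There, the same labels are assigned to $n'$ distinct uniformly chosen states, and all other states are labeled independently from $\mathsf p$. Let $n_l$ be the number of states with label $l$. On planted outcomes in which every label occurs, the likelihood ratio of the actual to the planted experiment is at least
$$
\mathsf S(\mathsf S-1)\cdots(\mathsf S-n'+1)\prod_{j=1}^{n'}\frac{\mathsf p(l_j)}{n_{l_j}} .
$$
By the law of large numbers, this tends to one in planted probability as $\mathsf S\to\infty$. The total variation distance between the joint laws of the sample and labeling thus tends to zero for each $(i^\star,\alpha)$, and also on average. It suffices to prove the bound in the planted experiment, uniformly in $\mathsf S$.

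*Cells.* Condition on the sample and the shared randomness, together denoted $W$. Their law does not depend on $(i^\star,\alpha)$. Treat each transition, each initial draw, and each unvisited state as a cell. A transition carries the label of its source state. Given $W$, the cells are independent, and they are of two kinds.

- A *plain* cell is a rotation step or an unvisited state. Its label has law $\mathsf p$. Put $Z_i=\vartheta_i$ and $Y=\vartheta_0$.
- A *tilted* cell is a step with reward $\sigma=\pm1$, or an initial draw, for which $\sigma=1$. Its label law is reweighted by $1+\sigma f(\vartheta_{i^\star})$. Put $Z_i=\cos\vartheta_i$ and $Y=\cos\vartheta_0$.

Candidate $i$, as a function on the whole state space, is determined by $W$ and its values $Z_i$ across cells. Tilting does not change the probability $\alpha$ that a cell is active, because $\vartheta_{i^\star}$ is uniform for both active and inactive labels.

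*Equal marginals.* In a plain cell, $Z_i$ is uniform. In an active tilted cell, a false angle has density
$$
1+\sigma\operatorname{Re}(a\bar\rho e^{\mathrm i\vartheta})/(2|a|)
$$
relative to the uniform law. The true angle, and every angle in an inactive tilted cell, has density $1+\sigma f(\vartheta)$. By (S3), these densities have the same even part. Hence the law of $Z_i$ depends neither on $i$ nor on whether the cell is active.

Given $Y$ in an active cell, the variables $Z_1,\ldots,Z_K$ are independent. For tilted cells, this holds because $\chi$ is even, so the law of a false cosine depends on the hub only through $\cos\vartheta_0$. Let $P_t'$ and $P_t$ be the laws of $(Y,Z_i)$ in an active cell $t$ for the true and a false candidate, respectively.

*Density bounds.* Consider long horizons. Plain cells have $k_t\ge1/2$ and $|k_t'-k_t|\le r$. For a tilted cell, write $f(\vartheta)=f_c\cos\vartheta-f_s\sin\vartheta$, where $0\le f_c\le r$ and $|f_s|\le1/2$. Averaging over the signs of both angles, the density of $P_t'$ relative to independent uniform angles is
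$$
(1+\tfrac12\cos\vartheta\cos\vartheta_0)(1+\sigma f_c\cos\vartheta)+\sigma rf_s\sin^2\vartheta\cos\vartheta_0 .
$$
Its marginal densities are $1+O(r)$. The density of $P_t$ is $1+\frac12\cos\vartheta\cos\vartheta_0$ times the marginal density of the hub. Thus part 1 of Lemma S3 applies with $\Delta=O(H^{-1/2})$.

For bounded horizons, both joint densities relative to uniform angles are at least $\beta_0/2$, and the marginal densities are at most $3/2$. Part 2 applies with $\beta=\beta_0/9$. In either case, for every $W$ and every candidate's encoder,
$$
\mathbb E\,\mathrm{KL}(\alpha)\le\frac{CB}{H\log(1/\epsilon)}.\tag{S4}
$$

*Identifying the truth.* Give the referee $\alpha$ and the observation $O$ of Section C.1. The law of $(W,\alpha,O)$ does not depend on $i^\star$, and the $K$ summaries are independent given these variables.

Let $\mathsf P_i$ be the law of everything the referee sees when $i^\star=i$. Let $\mathsf P_0$ be the law in which every summary is generated from a false candidate's conditional distribution. These laws differ only in summary $i$. Hence (S4) bounds the relative entropy of $\mathsf P_i$ with respect to $\mathsf P_0$.

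Under $\mathsf P_0$, the referee matches an independent uniform index with probability $1/K$. By data processing, its average success probability $\bar p$ in the planted experiment satisfies
$$
\mathrm{kl}(\bar p\,\|\,1/K)\le\frac{CB}{H\log(1/\epsilon)} .
$$
The worst-case success probability is at most $\bar p+o(1)$ as $\mathsf S\to\infty$. Since $\mathrm{kl}(\cdot\,\|\,1/K)$ is continuous and increasing on $[1/K,1]$, the theorem follows. ∎

### C.4 Proofs of the corollaries

*Proof of Corollary 5.5.* The lower bound follows from Theorem 5.4 and $\mathrm{kl}(3/4\,\|\,1/K)\ge(\log K)/6$ for $K\ge2$. For the upper bound, apply Theorem 5.2 with $(V,\kappa,L)=(H,1/H,2)$, or Theorem 5.3 with $\bar w=2$. Use $\delta=1/4$ and resolution $\epsilon/2$. The condition on $n$ makes the statistical term at most $\epsilon/2$. Finally, $\log(2H/\epsilon)=O(\log(1/\epsilon))$ in the stated range. ∎

*Proof of Corollary 5.6.* Regard a rollout as one transition with kernel $P_\pi^m$, discount $\gamma^m$, and its discounted return as reward. Theorem 5.2 with $(V,\kappa,L)=(H,1-\gamma^m,2)$ gives the upper bound.

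For the lower bound, add to each label an independent uniform clock in $\mathbb Z_m$ that advances at every step. When the clock reads zero, take the $Q$-function step of Section C.2. Otherwise keep the angles and give reward zero. Choose all parameters with $\gamma^m$ in place of $\gamma$.

Let $Q_i=\gamma^ub\cos\vartheta_i$, where $u\in\{0,\ldots,m-1\}$ is the number of steps until the clock reads zero. Then $Q_{i^\star}=Q^\pi$, and the errors of false candidates are multiplied by a factor in $[\gamma_0,1]$. Include the clock readings of all states in $W$. Each rollout contains exactly one step at clock zero, so it forms a single plain or tilted cell. The argument of Section C.3 now gives (S4) with $1/(1-\gamma^m)$ in place of $H$, and the lower bound follows as in Corollary 5.5. ∎
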